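\documentclass[draftcls,onecolumn,11pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\shape}{shape}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\EV}{E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}

\begin{document}

\title{Exactly Optimal Universal Codes for Coherent Matrix Channels over Finite Chain Rings with Long Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
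\maketitle

\begin{abstract}
This paper studies the multiplicative matrix channel $Y=AX$ over a finite chain ring, when only the receiver knows the transfer matrix $A$. It is shown that, if the free part of the packets is long enough, the transmitter loses nothing by not knowing $A$, even in a single channel use. Namely, the input matrices can be ordered so that the first $M$ of them form a code of minimum error probability, for every $M$ and every distribution of $A$. This code is decoded without error whenever $A$ has at least $M$ possible outputs, and encoding and decoding take polynomial time. For a fixed ring, the packet length we require is exponential in the square of the number of packets; when $A$ is confined to a given set, it grows polynomially with the size of that set. For long free packets, the codes meet the Singleton bound in the module-length metric and achieve the optimal perfectly secure rate. Nonlinearity is in general unavoidable. The zero-error result is extended to arbitrary finite rings, for packet spaces that are large powers of a finite module.
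\end{abstract}

\section{Introduction}

In a \emph{multiplicative matrix channel} (MMC), a source sends $n$ packets as the rows of a matrix $\bm X$, and a sink observes
\[
\bm Y=\bm A\bm X ,
\]
where the \emph{transfer matrix} $\bm A$ is independent of $\bm X$.\footnote{Random objects are written in boldface.} Physical-layer network coding~\cite{NG,FSK} leads to MMCs over finite rings, and especially over finite chain rings such as $\ZZ_{2^s}$~\cite{FNKS}. We work in the \emph{coherent} scenario, in which the sink learns $\bm A$ and the source does not.

Over a finite field, a Gabidulin code~\cite{Del,Gab} carrying $k$ packets can be decoded from every transfer matrix of rank at least $k$, provided the packets have length at least $n$. The source therefore only has to choose a rate. Over a chain ring the rank is replaced by a sequence of integers, the \emph{shape}, and matrices of very different shapes may convey the same amount of information. N\'obrega, Feng, Silva, and Uch\^oa-Filho~\cite{NFSU} found the capacity of this channel and achieved it with one field code for each layer of digits. The rate of each layer is tuned to the channel: to the expected shape for multi-shot codes, and to a prescribed worst shape for one-shot codes. It is natural to ask whether this tuning can be avoided at no cost. Is there one code that works for \emph{every} transfer matrix able to support its rate?

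Later work extended Gabidulin codes and their sum-rank analogues to rings~\cite{KM,MP}. Those codes are linear, and we will see that linear codes cannot do the job. Gorla and Ravagnani~\cite{GR} introduced a metric based on module length, which is the one relevant here, and obtained asymptotically optimal submodule codes at maximum distance. For fading channels, the corresponding question led to approximately universal codes~\cite{TV} and to universally decodable matrices~\cite{GV}. The latter give an exact answer for parallel erasure channels over a field, where packets are not mixed and addition has no carries.

We answer the question affirmatively for every finite chain ring and every packet space whose free part is long enough (Theorem~\ref{thm:main}). In fact a single encoder serves all rates. Under this hypothesis we obtain the exact minimum error probability of one-shot codes, for every code size and every distribution of $\bm A$, and it is the same as if the source knew $\bm A$. For long free packets we also determine the largest code of each minimum distance in the length metric, and the largest perfectly secure rate. The length required to serve all transfer matrices is exponential in $n^2$. Two further results are given. Theorem~\ref{thm:short} determines the optimal rate for correcting a constant shape deficiency, not exceeding the free rank of the packet space, without the long-packet hypothesis of~\cite{NFSU}. Theorem~\ref{thm:groups} extends the zero-error result to large powers of any finite module over any finite ring.

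The scheme combines the multistage decoder of~\cite{NFSU} with Foschini's diagonal layering~\cite{Fos}, whose use for universality appears in~\cite{TV}. Diagonal layering wastes symbols at its two ends. Joining the ends, as in tail-biting~\cite{MW}, removes the waste but leaves a successive decoder with nowhere to start. The new idea is to vary the way digits are written around the circle, so that each transfer matrix finds a place where it produces no unknown carries.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:examples} shows the difficulty and its solution on small examples. Section~\ref{sec:model} defines the problem, and Section~\ref{sec:field} recalls the field case. Our results are in Section~\ref{sec:main}, followed by open questions in Section~\ref{sec:conclusion}.

\section{Background on Finite Chain Rings}\label{sec:background}

We use the notation of~\cite{NFSU}, where the facts below can be found; see also~\cite{HL}.

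\subsection{Rings and Modules}

Let $R$ be a commutative $(q,s)$ chain ring. Its maximal ideal is $\langle\pi\rangle$, with $\pi^s=0\neq\pi^{s-1}$, and its residue field $F=R/\langle\pi\rangle$ has $q$ elements. Let $\varphi:R\to F$ be the projection and $\bar\varphi:F\to R$ a right inverse with $\bar\varphi(0)=0$. Both act on matrices entry by entry.

An \emph{$s$-shape} is a sequence of integers $0\le\lambda_0\le\dots\le\lambda_{s-1}$. We put $\lambda_{-1}=0$ and $|\lambda|=\sum_i\lambda_i$, write $\preceq$ for the componentwise order, and identify an integer with a constant shape. Each finite $R$-module is isomorphic to exactly one of the modules
\[
R^\lambda=\prod_{i=0}^{s-1}\langle\pi^i\rangle^{\lambda_i-\lambda_{i-1}} .
\]
It then has \emph{shape} $\lambda$, \emph{length} $|\lambda|$, and $q^{|\lambda|}$ elements. Its free part has rank $\lambda_0$.

\subsection{Matrices}

Any $A\in R^{m\times n}$ has a Smith decomposition $A=PDQ$, with $P,Q$ invertible and $D$ diagonal, the diagonal entries being powers of $\pi$ with non-decreasing exponents. The shape $\rho$ of $A$ is that of $\col A\cong\row A$; thus $\rho_i$ counts the exponents that are at most $i$. The Smith decomposition shows that every submodule of $R^n$ is the null space of some matrix, and that
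\begin{equation}\label{eq:nullity}
|\shape A|+|\shape(\nul A)|=ns .
\end{equation}
Every submodule of $R^n$ is generated by $n$ elements, so there are at most $q^{sn^2}$ of them.

Let $R^{n\times\lambda}$ be the set of matrices with $n$ rows from $R^\lambda$. Such a matrix has $\ell=\lambda_{s-1}$ columns, of which $\lambda_i-\lambda_{i-1}$ range over $\pi^iR^n$. Knowing $AX$ is the same as knowing each column of $X$ modulo $\nul A$. If $\shape A=\rho$, then $AX$ takes exactly $q^{I_\lambda(A)}$ values as $X$ ranges over $R^{n\times\lambda}$, where
\[
I_\lambda(A)=I_\lambda(\rho)=\sum_{i=0}^{s-1}\rho_{s-i-1}\lambda_i .
\]
For free packets, that is, for $\lambda=\ell$, this equals $|\shape A|\,\ell$. The \emph{rate} of a code $\calC\subseteq R^{n\times\lambda}$ is $\log_q|\calC|$, and $\calC$ is \emph{decodable from $A$} if $X\mapsto AX$ is injective on $\calC$.

\section{Motivating Examples}\label{sec:examples}

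\subsection{Limits of Linear and Composite Codes}

Suppose that a code in $R^{n\times\ell}$ must be decodable from every $A$ with $|\shape A|\ge k$. Counting outputs bounds its rate by $k\ell$. The known classes of codes can fall far short of this. Recall that a \emph{composite code}~\cite{NFSU} has the form $\{\sum_i\pi^i\bar\varphi(X_i):X_i\in\calC_i\}$, where the $\calC_i$ are matrix codes over $F$.

\begin{proposition}\label{prop:limits}
Let $s\ge2$ and $1\le k\le n$, and let $\calC\subseteq R^{n\times\ell}$ be decodable from every $A$ with $|\shape A|\ge k$. If $\calC$ is $R$-linear, its rate is zero. If $\calC$ is composite, its rate is at most $\lceil k/s\rceil\ell$.
\end{proposition}

\begin{proof}
The matrix $A=\pi^{s-1}I$ has $|\shape A|=n\ge k$ and annihilates all multiples of $\pi$. Every non-zero submodule of $R^{n\times\ell}$ contains a non-zero multiple of $\pi$, which gives the first claim. For a composite code, the same $A$ forces $|\calC_i|=1$ for $i\ge1$. Now take $A=[\,I_r\ \ 0\,]$ with $r=\lceil k/s\rceil$. The output depends only on $r$ rows of $X_0$, so it takes at most $q^{r\ell}$ values.
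\end{proof}

\subsection{An Optimal Code over $\ZZ_4$}\label{sub:z4}

Take $R=\ZZ_4$, $n=k=2$, and $\ell=3$. Linear codes carry nothing, and composite codes carry at most $3$ bits. We now send the full $6$ bits.

The group $\ZZ_4^2$ has six cyclic subgroups of order $4$, generated by the members of the three bases
\[
B_0=\{(1,0),(0,1)\},\qquad B_1=\{(1,2),(1,1)\},\qquad B_2=\{(2,1),(1,3)\}.
\]
For $z\in\FF_2^2$, let $\sigma_c(z)$ be the combination of $B_c$, with coefficients in $\{0,1\}$, that reduces to $z$ modulo $2$. Let $J=\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$, which has no eigenvector over $\FF_2$. The message $(z_0,z_1,z_2)\in(\FF_2^2)^3$ is sent as the matrix with columns
\[
x_c=\sigma_c(z_c)+2Jz_{c+1},\qquad c\in\ZZ_3 .
\]

If $|\shape A|\ge2$, then $\nul A$ has at most four elements. When $\nul A\subseteq2\ZZ_4^2$, the receiver simply reads the columns modulo $2$. Otherwise $\nul A=\langle b\rangle$ for one of the six vectors $b$ above, and the receiver learns every $z_c$ modulo $\varphi(b)$. If it also knows $\sigma_c(z_c)$ modulo $b$, it subtracts this from column $c$ and learns $Jz_{c+1}$ modulo $\varphi(b)$. As $\varphi(b)$ is not an eigenvector of $J$, this determines $z_{c+1}$.

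Decoding thus propagates around the circle once it has begun. It can begin at the index $c$ with $b\in B_c$, since there $\sigma_c(z_c)$ modulo $b$ depends only on $z_c$ modulo $\varphi(b)$.

\section{Channel Model}\label{sec:model}

The coherent MMC has input $\bm X\in R^{n\times\lambda}$ and output $(\bm A\bm X,\bm A)$, where $\bm A$ has $n$ columns and an arbitrary distribution. A one-shot code of size $M$ assigns an input to each of $M$ equiprobable messages, and its error probability is averaged over the message and over $\bm A$.

An \emph{encoder} is a bijection $\Psi:F^{n|\lambda|}\to R^{n\times\lambda}$. Let $k=I_\lambda(A)$. We say that $\Psi$ is \emph{perfect for $A$} if, for each fixed $v\in F^{n|\lambda|-k}$, the map
\[
u\longmapsto A\,\Psi(u,v),\qquad u\in F^k,
\]
is injective. By counting, this map is then a bijection onto the set of all possible outputs. We call $\Psi$ \emph{universal} if it is perfect for every matrix with $n$ columns. This is stronger than the use of the term in~\cite{NFSU}, where the code may depend on the expected shape.

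\section{Review of the MMC over a Finite Field}\label{sec:field}

The following lemma expresses the fact that Gabidulin codes are nested.

\begin{lemma}[\cite{Del,Gab}]\label{lem:gab}
If $d\ge r$, then $F^{r\times d}$ has an explicit ordered basis with the following property. For every subspace $K\subseteq F^r$, of codimension $k$, the first $kd$ basis vectors span a complement of the space $K^d$ of matrices with all columns in $K$.
\end{lemma}

\begin{proof}
Identify $F^{r\times d}$ with $\FF_{q^d}^r$, and choose $\gamma\in\FF_{q^d}^r$ with $F$-linearly independent entries. List $F$-bases of the lines spanned by $\gamma,\gamma^q,\dots,\gamma^{q^{r-1}}$, in this order, where powers are taken entrywise. Write $K=\nul B$ with $B\in F^{k\times r}$. Then $B$ maps $\gamma,\dots,\gamma^{q^{k-1}}$ to the columns of the Moore matrix of $B\gamma$. That matrix is invertible, because the entries of $B\gamma$ are $F$-linearly independent.
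\end{proof}

Hence a field has a linear universal encoder whenever $\ell\ge n$. Taking $r=ns$ also settles free packets of length $\ell\ge ns$ over $F[x]/\langle x^s\rangle$, since this ring is a vector space over $F$. There is no such shortcut over $\ZZ_{p^s}$, where every additive code is linear and so falls under Proposition~\ref{prop:limits}.

\section{Universal Coding over a Finite Chain Ring}\label{sec:main}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $R$ be a $(q,s)$ chain ring. Let $\calA$ be a set of matrices over $R$ with $n$ columns, containing the identity, whose members have $t$ distinct null spaces. Suppose that either
\begin{enumerate}
\item[(a)] $\lambda=\ell$ and $\ell\ge2ns^2t$, or
\item[(b)] $\lambda$ is any $s$-shape with $\lambda_0\ge32s^2(ns)^st^4$.
\end{enumerate}
Then there is an encoder $\Psi$ that is perfect for every $A\in\calA$. In case (a) it is explicit. In both cases, once $\Psi$ is chosen, evaluating it and recovering $u$ from $(A\Psi(u,v),A,v)$, for $A\in\calA\cap R^{m\times n}$, take a number of operations in $R$ polynomial in $n$, $m$, $s$, and $\ell$.

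In particular, a universal encoder exists whenever (a) or (b) holds with $t=q^{sn^2}$.
\end{theorem}

We draw the consequences before giving the proof. Identify $\{0,\dots,q-1\}$ with $F$, matching the zeros. For $1\le M\le q^{n|\lambda|}$, let $\calC_M$ consist of the images under $\Psi$ of the base-$q$ expansions of $0,1,\dots,M-1$, written with the least significant digit first.

\begin{corollary}\label{cor:error}
Under the hypotheses of Theorem~\ref{thm:main}, the code $\calC_M$ is decodable from $A\in\calA$ if and only if $q^{I_\lambda(A)}\ge M$. For every distribution of $\bm A$ on $\calA$, its error probability under optimal decoding is
\[
\EV\Big[\max\big\{0,\;1-q^{I_\lambda(\bm A)}/M\big\}\Big].
\]
No one-shot code of size $M$ does better, even if the transmitter knows $\bm A$.
\end{corollary}

\begin{proof}
Given $A$, there are only $q^{I_\lambda(A)}$ outputs, so any code decodes at most $\min\{M,q^{I_\lambda(A)}\}$ messages correctly. The decoder that assumes $v=0$ and solves for $u$ is correct for every message smaller than $q^{I_\lambda(A)}$. It therefore attains this number for each $A\in\calA$.
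\end{proof}

The lower bound is the counting argument familiar from the erasure channel~\cite{PPV}. The point of the corollary is that one code meets it for all transfer matrices at once.

A block of $N$ channel uses is one use with a block-diagonal transfer matrix. So the corollary also gives the optimal $N$-shot error probability, for channels with arbitrary memory, provided the length hypothesis holds with $nN$ packets. Treating shots not yet received as zero blocks, the same code is rateless over these $N$ shots: a message of $k$ symbols is recovered as soon as the values $I_\lambda(A(1)),I_\lambda(A(2)),\dots$ add up to at least $k$.

The \emph{length distance} between $X,X'\in R^{n\times\ell}$ is $|\shape(X-X')|$. It is half the submodule distance~\cite{GR} between $\row[\,I\ \ X\,]$ and $\row[\,I\ \ X'\,]$.

\begin{corollary}\label{cor:singleton}
Let $\lambda=\ell\ge2ns^2q^{sn^2}$.
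\begin{enumerate}
\item For every integer $1\le\delta\le ns$, the largest code in $R^{n\times\ell}$ with minimum length distance at least $\delta$ has exactly $q^{(ns-\delta+1)\ell}$ words.
\item Let $0\le\mu\le k\le ns$ be integers. Suppose that a uniform message, encoded stochastically into $\bm X$, must be recoverable from $A\bm X$ whenever $|\shape A|\ge k$, and independent of $B\bm X$ whenever $|\shape B|\le\mu$. The largest possible rate is exactly $(k-\mu)\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $AX=AX'$ if and only if $\col(X-X')\subseteq\nul A$, and every submodule is a null space. By~\eqref{eq:nullity}, a code has minimum distance at least $\delta$ if and only if it is decodable from all $A$ with $|\shape A|\ge ns-\delta+1$. The first claim follows from Corollary~\ref{cor:error} and from counting outputs.

For the second claim we follow the field argument of~\cite{SK}. Apply a universal encoder to $\mu\ell$ uniform symbols, followed by $(k-\mu)\ell$ message symbols and then zeros. The message is recoverable as required. If $|\shape B|\le\mu$, condition on all symbols after the first $I_\lambda(B)$. Then $B\bm X$ is uniform on the set of all outputs of $B$, whatever the values conditioned on. So it is independent of the message.

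Conversely, choose $A,B$ with $\nul A\subseteq\nul B$, $|\shape A|=k$, and $|\shape B|=\mu$. The entropy of the message equals its conditional entropy given $B\bm X$. This is at most $(k-\mu)\ell$, since each value of $B\bm X$ is compatible with only $q^{(k-\mu)\ell}$ values of $A\bm X$.
\end{proof}

\subsection{Coding Scheme}

The scheme uses only the additive structure of the alphabet. We describe it for abelian groups, which will be needed in Section~\ref{sub:rings}.

\medskip
\subsubsection{Auxiliary Results}

Let $G=G_0\supseteq G_1\supseteq\dots\supseteq G_s=0$ be finite abelian groups, and put $V_i=G_i/G_{i+1}$. For a subgroup $H\subseteq G$, let $H_i$ be the image of $H\cap G_i$ in $V_i$. Note that $\prod_i|H_i|=|H|$.

A \emph{digit system} is a list of maps $\sigma_i:V_i\to G_i$ such that $\sigma_i(z)$ lies in the class $z$. Each $x\in G_e$ can then be written in exactly one way as $\sum_{i\ge e}\sigma_i(z_i)$, and we call $z_i$ its \emph{digit at level $i$}. The system is \emph{adapted to $H$} if, for every $i$, the coset $\sigma_i(z)+H$ depends only on $z+H_i$.

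\begin{lemma}\label{lem:digits}
Let $H$ be a subgroup of $G$, and let $x=\sum_{i\ge e}\sigma_i(z_i)$.
\begin{enumerate}
\item For any digit system, $x+H$ and $z_e,\dots,z_{i-1}$ determine $z_i+H_i$.
\item For a system adapted to $H$, the coset $x+H$ alone determines every $z_i+H_i$.
\item A system adapted to $H$ exists.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $x+H$ and the cosets $\sigma_j(z_j)+H$, for $j<i$, are known. Subtracting gives $x'+H$, where $x'\in G_i$ has class $z_i$. Any element of $G_i\cap(x'+H)$ differs from $x'$ by an element of $H\cap G_i$, so its class lies in $z_i+H_i$. This proves the first claim, and the second follows by induction on $i$.

For the third, choose a set of representatives $y$ for the cosets of $H_i$ in $V_i$, and a lift $\tau(y)\in G_i$ of each. Choose also a lift $\eta(w)\in H\cap G_i$ of each $w\in H_i$. Then set $\sigma_i(y+w)=\tau(y)+\eta(w)$.
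\end{proof}

For a chain ring we take $G_i=\pi^iR^n$, and identify $V_i$ with $F^n$ through $\pi^ix\mapsto\varphi(x)$. The first claim is then the multistage step of~\cite{NFSU}. Let $A=PDQ$ have shape $\rho$, and let $H=\nul A$. Exactly the first $\rho_{s-i-1}$ diagonal entries of $\pi^iD$ are non-zero. So $H_i$ is the space of those $z$ for which the first $\rho_{s-i-1}$ entries of $\varphi(Q)z$ vanish. In particular,
\begin{equation}\label{eq:codim}
H_0\subseteq\dots\subseteq H_{s-1},\qquad\codim H_i=\rho_{s-i-1}.
\end{equation}
An explicit adapted system is
\begin{equation}\label{eq:adapted}
\sigma_i(z)=\pi^iQ^{-1}\bar\varphi\big(\varphi(Q)z\big),
\end{equation}
because $A\sigma_i(z)$ depends only on those same entries of $\varphi(Q)z$.

For an $s$-shape $d$, write
\[
G^d=\prod_iG_i^{d_i-d_{i-1}},\qquad V^{[d]}=\prod_iV_i^{d_i},\qquad H^{[d]}=\prod_iH_i^{d_i}.
\]
The coordinates of an element of $G^d$ are called \emph{columns}; for a chain ring, $G^\lambda=R^{n\times\lambda}$. The next result turns the channel into a sequence of carry-free channels without discarding any input.

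\begin{proposition}\label{prop:circle}
Let $H(0),\dots,H(t-1)$ be subgroups of $G$, and let $T=2st$. Let $d(j)$, for $j\in\ZZ_T$, be $s$-shapes with positive entries such that
\begin{equation}\label{eq:balance}
\sum_jd(j)=\lambda,\qquad d_i(j)\le2d_i(j')\quad\text{for all }i,j,j'.
\end{equation}
Then there is a bijection $(z(j))_j\mapsto X$ from $\prod_jV^{[d(j)]}$ to $G^\lambda$ with the following property. For $0\le h<t$ and $2sh\le j<2sh+T$, the columns of $X$ modulo $H(h)$, together with $z(2sh),\dots,z(j-1)$, determine $z(j)$ modulo $H(h)^{[d(j)]}$.
\end{proposition}

We call $z(j)$ the $j$-th \emph{diagonal}. The next two parts construct the bijection and verify its property, thereby proving the proposition.

\medskip
\subsubsection{Encoding}

Extend $d(j)$ and $z(j)$ periodically to all $j\in\ZZ$. A \emph{slot} is a triple $(i,j,a)$ with \emph{level} $0\le i<s$, \emph{time} $j\in\ZZ$, and $0\le a<d_i(j)$. It holds the $a$-th of the $V_i$-entries of $z(j)$. The slots of each level are ordered lexicographically by $(j,a)$.

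For $i<s-1$, define the \emph{successor} of $(i,j,a)$ as follows. Start at $(i+1,j,a)$, which exists because $d_i(j)\le d_{i+1}(j)$, and advance $w=\max_{j'}d_{i+1}(j')$ places within level $i+1$. The successor map is injective and commutes with the shift of time by $T$. By~\eqref{eq:balance},
\[
d_{i+1}(j)\le a+w<d_{i+1}(j)+d_{i+1}(j+1)+d_{i+1}(j+2),
\]
so the successor has time $j+1$ or $j+2$.

Following successors partitions the slots into \emph{chains}, all ending at level $s-1$. Modulo the shift there are $\lambda_i$ slots at level $i$, of which $\lambda_{i-1}$ are successors. Hence, modulo the shift, exactly $\lambda_i-\lambda_{i-1}$ chains start at level $i$. Assign these to the columns of $X$ that range over $G_i$.

A chain with first time $j'$ and last time $j''$ \emph{crosses} the integer $h$ if $j'<2sh\le j''$. Since $j''-j'<2s$, it crosses at most one integer, and the shift changes that integer by $t$. If the chain crosses $h$, give its column a digit system adapted to $H(h\bmod t)$. If it crosses no integer, give it any digit system. The column is the element whose digits, in this system, are the contents of the chain. By uniqueness of digits, this defines a bijection.

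\medskip
\subsubsection{Decoding}

Fix $h$, and let $H=H(h)$. Consider a slot at level $i$ whose time $j$ lies in the window $2sh\le j<2sh+T$. There are two cases.

\smallskip
\textit{Case 1.} Its chain crosses $h$ or $h+t$. Then the column uses a system adapted to $H$. By the second claim of Lemma~\ref{lem:digits}, the column modulo $H$ gives the content of the slot modulo $H_i$.

\smallskip
\textit{Case 2.} Its chain crosses neither. Then the whole chain lies in the window, so the lower digits of the column are entries of $z(2sh),\dots,z(j-1)$. The first claim of Lemma~\ref{lem:digits} gives the content of the slot modulo $H_i$.

\smallskip
Applying this to all slots of time $j$ yields $z(j)$ modulo $H^{[d(j)]}$. This proves Proposition~\ref{prop:circle}. \hfill$\square$

\subsection{Achieving All Rates at Once}

It remains to choose the sizes of the diagonals and a code for each of them. Some care is needed for non-free packets: two matrices that convey the same total information must also do so on every single diagonal.

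\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H(0),\dots,H(t-1)$ be the null spaces of the members of $\calA$, and let $T=2st$.

\smallskip
\textit{Step 1: sizes.} We find shapes $d(j)$ satisfying~\eqref{eq:balance} such that, for all $j$ and all shapes $\rho,\rho'\preceq n$,
\begin{equation}\label{eq:order}
I_\lambda(\rho)\le I_\lambda(\rho')\quad\Longrightarrow\quad I_{d(j)}(\rho)\le I_{d(j)}(\rho').
\end{equation}
In case (a), take constant shapes with values $\lfloor\ell/T\rfloor$ or $\lceil\ell/T\rceil$. These values are at least $ns$.

In case (b), let $\calK$ be the set of real vectors $x$ with $0\le x_0\le\dots\le x_{s-1}$ that satisfy~\eqref{eq:order} in place of $d(j)$. This is a pointed polyhedral cone containing $\lambda$, defined by inequalities with integer coefficients of absolute value at most $n$. By Cramer's rule, each extreme ray has an integer generator with entries at most $(s-1)!\,n^{s-1}$. By Carath\'eodory's theorem, $\lambda=\sum_gc_g\,g$ for at most $s$ such generators $g$, with real $c_g\ge0$. Put
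\[
d=\sum_g\lfloor c_g/T\rfloor\,g,\qquad e=\lambda-Td,\qquad b=(ns)^s .
\]
Both $d$ and $e$ are integer points of $\calK$, and the entries of $e$ are at most $Tb$. Hence
\[
d_0\ge\lambda_0/T-b\ge15sbt^3\ge\max\{12t^3,\,Tb\}.
\]
Take $d(0)=d+e$, and $d(j)=d$ for the other $j$. Then~\eqref{eq:balance} and~\eqref{eq:order} hold, and all entries are at least $12t^3$.

\smallskip
\textit{Step 2: bases.} Let $A\in\calA$ and $H=\nul A$. By~\eqref{eq:codim}, the subspace $H^{[d(j)]}$ has codimension $I_{d(j)}(A)$ in $V^{[d(j)]}$. We claim that $V^{[d(j)]}$ has an ordered basis whose first $I_{d(j)}(A)$ vectors span a complement of $H^{[d(j)]}$, simultaneously for all $A\in\calA$.

In case (a) this is Lemma~\ref{lem:gab} with $r=ns$ and $K=\prod_iH_i$. In case (b) it follows from Lemma~\ref{lem:basis} of the Appendix. Indeed, if $H^{[d(j)]}\not\subseteq H'^{[d(j)]}$, then $H_i\not\subseteq H'_i$ for some $i$. Intersecting with $H'^{[d(j)]}$ then raises the codimension by at least $d_i(j)\ge12t^3$. The identity matrix supplies the zero subspace.

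\smallskip
\textit{Step 3: ordering.} Let $u_{j,a}\in F$, for $1\le a\le n|d(j)|$, be the coordinates of $z(j)$ in this basis. For a shape $\rho\preceq n$, put
\[
S(\rho)=\{(j,a):a\le I_{d(j)}(\rho)\}.
\]
Then $|S(\rho)|=I_\lambda(\rho)$, and by~\eqref{eq:order} these sets are totally ordered by inclusion. List all pairs $(j,a)$ so that every $S(\rho)$ is an initial segment. Define $\Psi$ by reading a word of $F^{n|\lambda|}$ as the list of the $u_{j,a}$ and applying the bijection of Proposition~\ref{prop:circle}.

\smallskip
\textit{Step 4: decoding.} Let $A\in\calA$ have shape $\rho$ and null space $H(h)$, and suppose that the coordinates outside $S(\rho)$ are given. Visit the diagonals in cyclic order, starting at $2sh$. On reaching $j$, we know $z(j)$ modulo $H(h)^{[d(j)]}$ by Proposition~\ref{prop:circle}. We also know all its coordinates except the first $I_{d(j)}(\rho)$. By Step 2, this determines $z(j)$. After one turn every coordinate is known, so $\Psi$ is perfect for $A$.

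\smallskip
\textit{Step 5: complexity.} The description of $\Psi$ consists of the chains, the ordering, at most two bases, and $t\le\ell$ digit systems of the form~\eqref{eq:adapted}, together with their null spaces. The decoder computes a Smith decomposition of $A$ and finds $h$ by $t$ comparisons of submodules. It then solves one diagonal system over $R$ for each of the $|\lambda|$ digits, and one linear system over $F$, of size at most $n|\lambda|$, for each of the $T\le\ell$ diagonals. Encoding needs only matrix--vector products and the maps $\varphi,\bar\varphi$. All of this takes polynomially many operations.
\end{proof}

The large threshold comes from insisting on exactness. For free packets of any length $\ell\ge2ns^2$, use the same construction with $t=\lfloor\ell/(2ns^2)\rfloor$ and arbitrary digit systems, and fix the $2s$ diagonals before time $0$ to zero. Every receiver can then start at time $0$. This is ordinary terminated diagonal layering, and it serves all $A$ with $|\shape A|\ge k$ at rate at least $k(\ell-4ns^2)$.

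\subsection{Shape Deficiency Correction with Short Packets}

A code is \emph{$\beta$-shape-deficiency-correcting} if it is decodable from every $A$ with $n$ columns whose shape $\rho$ satisfies $\rho_{s-i-1}\ge n-\beta_i$ for all $i$. Optimal codes of this kind are given in~\cite{NFSU} for $\lambda_0\ge n$. When $\beta$ is constant, mixing digits of different levels lets us go below this bound.

\begin{theorem}\label{thm:short}
Let $\beta=(b,\dots,b)$ with $1\le b\le\min\{n,\lambda_0\}$. The largest rate of a $\beta$-shape-deficiency-correcting code in $R^{n\times\lambda}$ is
\[
\min\big\{(n-b)|\lambda|,\;n(|\lambda|-sb)\big\}.
\]
\end{theorem}

\begin{proof}
Counting the outputs of a matrix of shape $n-b$ gives the first upper bound. By the Smith decomposition, a matrix with at most $b$ non-zero columns is annihilated by some matrix of shape $n-b$. So distinct codewords must differ outside their first $b$ columns, which gives the second bound.

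For the construction, list the $|\lambda|$ digit positions column by column, and deal them cyclically into classes $0,\dots,s-1$, as in wrap-around scheduling~\cite{McN}. The digits of a column fall into distinct classes. Permute them within the column so that the class increases with the level. Each class has size $w$ equal to $\lfloor|\lambda|/s\rfloor$ or $\lceil|\lambda|/s\rceil$, so $w\ge b$. Fill it with a word of a code in $F^{n\times w}$ whose non-zero differences have rank greater than $b$. By~\cite{Del,Gab}, transposing if necessary, there is such a code of rate $\min\{(n-b)w,\,n(w-b)\}$. Either all class sizes are at least $n$, or all are at most $n$. So these rates add up to the stated value.

Decode the classes in increasing order. Let $H=\nul A$. By Lemma~\ref{lem:digits} and~\eqref{eq:codim}, each digit of the current class is known modulo $H_{s-1}$, which has dimension $n-\rho_0\le b$. Two candidates for the class would differ by a matrix of rank at most $b$, so the class is determined.
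\end{proof}

\subsection{Extension to Arbitrary Finite Rings}\label{sub:rings}

General compute-and-forward schemes have message spaces that involve several primes~\cite{FSK}. Coding separately for each prime is then wasteful, since a transfer matrix may be good at one prime and poor at another. Nevertheless, the counting bound for zero-error codes remains exact.

\begin{theorem}\label{thm:groups}
Let $R$ be any finite ring, $W$ a finite $R$-module, and $\calA$ a non-empty set of matrices over $R$ with $n$ columns. For all sufficiently large $L$, the largest one-shot code with packet space $W^L$ that is decodable from every $A\in\calA$ has exactly $\min_{A\in\calA}|AW^n|^L$ words.

More generally, let $\calH$ be a non-empty family of subgroups of a finite abelian group $G$, with minimum index $\kappa$. For all sufficiently large $L$, there are $\kappa^L$ elements of $G^L$ that are distinct modulo $H^L$ for every $H\in\calH$.
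\end{theorem}

\begin{proof}
The first statement follows from the second by taking $G=W^n$ and the kernels of the matrices; the upper bound is a count of outputs.

For the second, we may assume $G\ne0$. Choose a chain $(G_i)$ with quotients of prime order, and let $V=\prod_iV_i$. For $H\in\calH$, the subgroup $\tilde H=\prod_iH_i$ has the same index in $V$ as $H$ has in $G$. The group $V$ is a product of vector spaces over distinct prime fields, and each $\tilde H$ splits accordingly. For each prime, the subgroups of index $\kappa$ have parts of equal codimension. Apply Lemma~\ref{lem:gab} prime by prime. For every large $a$, this gives one subgroup of $V^a$ that is a complement of $\tilde H^a$ for all $H\in\calH$ of index $\kappa$.

By Lemma~\ref{lem:slack} of the Appendix, for every large $d$ there are $\kappa^d$ words in $V^d$ that are distinct modulo $\tilde H^d$ for all $H\in\calH$. Use these codes on the diagonals of Proposition~\ref{prop:circle}, with constant shapes $\lfloor L/T\rfloor$ or $\lceil L/T\rceil$. Each receiver decodes the diagonals one after another.
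\end{proof}

In particular, subgroups of equal index in a finite abelian group always acquire a common transversal in all large direct powers. Without powers this can fail already for three subgroups. The existence of such transversals was raised by Kolountzakis~\cite{Kol} in connection with the Steinhaus problem and studied in~\cite{ALS}; the case of three subgroups is characterized in~\cite{LS}.

\section{Conclusion}\label{sec:conclusion}

We have shown that the coherent MMC over a finite chain ring admits a single encoder that is exactly optimal for all rates and all transfer matrix statistics, provided the free part of the packets is long enough. The construction arranges field codes along the diagonals of a circle and gives each transfer matrix its own starting point.

The main open question is the true length threshold. For $n\ge2$ and $\lambda_0\ge1$, a universal encoder requires $\lambda_0\ge n$, as one sees from the single-row matrices divisible by $\pi^{s-1}$. Our sufficient condition is exponential in $n^2$, and we do not know whether a polynomial length suffices even over $\ZZ_4$. It is also open whether Corollary~\ref{cor:error} holds for rings involving several primes, and what replaces Theorem~\ref{thm:short} for non-constant $\beta$.

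\appendices
\section{Auxiliary Results}

The first lemma replaces Gabidulin codes when the levels have unequal sizes. It holds over every finite field.

\begin{lemma}\label{lem:basis}
Let $E$ be a vector space of dimension $r$ over $\FF_q$. Let $(K_a)$ be a family of at most $t$ distinct subspaces, including zero, with codimensions $k_a$. Suppose that
\[
\codim(K_a\cap K_b)\ge k_a+12t^3\qquad\text{whenever }K_a\not\subseteq K_b .
\]
Then $E$ has an ordered basis whose first $k_a$ vectors span a complement of $K_a$, for every $a$.
\end{lemma}

\begin{proof}
Draw $\bm e_1,\dots,\bm e_r\in E$ independently and uniformly. In the dual space, let $M_a$ be the annihilator of $K_a$, so that $\dim M_a=k_a$, and let $\bm U_k$ be the annihilator of $\bm e_1,\dots,\bm e_k$. Let $\calG_k$ be the event that
\[
\dim(M_a\cap\bm U_j)=\max\{k_a-j,0\}\qquad\text{for all $a$ and all }j\le k .
\]
On $\calG_r$ we have $M_a\cap\bm U_{k_a}=0$ for every $a$, which is the desired property. So it suffices to show that $\Pr[\calG_r]>0$.

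Call $a$ \emph{near} $k$ if $k<k_a\le k+2t$, and call $k$ \emph{critical} if some $a$ is near it. There are at most $2t^2$ critical values. Let $\calB_k$ be the event that the sum of the spaces $M_a\cap\bm U_k$, over the $a$ near $k$, is not direct.

On $\calB_k$, take a relation $\sum_{a\in S}\chi_a=0$ with non-zero $\chi_a\in M_a\cap\bm U_k$ and with $j=|S|\ge2$ minimal. By minimality, the $\chi_a$ span a space of dimension $j-1$. A fixed tuple with this property lies in $\bm U_k$ with probability $q^{-k(j-1)}$. The hypothesis, applied to two members of $S$, gives $\dim\sum_{a\in S}M_a\ge k+12t^3$. Hence at most $q^{j(k+2t)-k-12t^3}$ tuples in $\prod_{a\in S}M_a$ have sum zero. Summing over $S$,
\[
\Pr[\calB_k]\le2^tq^{2t^2-12t^3}\le2^{t+2t^2-12t^3}.
\]

Now fix $\bm e_1,\dots,\bm e_k$ so that $\calG_k$ holds. Then $\calG_{k+1}$ holds if and only if $\bm e_{k+1}$ defines a non-zero functional on $M_a\cap\bm U_k$ for each $a$ with $k_a>k$. For one such $a$ this fails with probability $q^{k-k_a}$. So the indices that are not near $k$ cause a failure with probability at most
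\[
\epsilon_k=\sum_{a:\,k_a>k+2t}2^{k-k_a}.
\]
We have $\epsilon_k\le t2^{-2t-1}\le2^{-t-1}$ and $\sum_k\epsilon_k\le t2^{-2t}\le1/2$. If $\calB_k$ does not occur, the functionals for the near indices are independent and uniform, so all of them are non-zero with probability at least $2^{-t}$. Therefore
\[
\Pr[\calG_{k+1}]\ge
\begin{cases}
2^{-t-1}\Pr[\calG_k]-\Pr[\calB_k],&\text{if $k$ is critical},\\
(1-\epsilon_k)\Pr[\calG_k],&\text{otherwise}.
\end{cases}
\]
Iterating from $\Pr[\calG_0]=1$ gives
\[
\Pr[\calG_r]\ge2^{-2t^2(t+1)-1}-2t^2\,2^{t+2t^2-12t^3}.
\]
This is positive, since $2t^2\le2^{2t}$ and $4t^2+3t+1<10t^3$.
\end{proof}

The second lemma accommodates receivers that have more information than they need, but possibly at the wrong primes. They use backward decoding~\cite{WM}.

\begin{lemma}\label{lem:slack}
Let $\calH$ be a family of subgroups of a finite abelian group $V$, with minimum index $\kappa$. Call $H\in\calH$ \emph{tight} if its index is $\kappa$, and \emph{loose} otherwise. Suppose that, for every large $a$, one subgroup $C_a\subseteq V^a$ is a complement of $H^a$ for all tight $H$. Then, for every large $d$, there are $\kappa^d$ words in $V^d$ that are distinct modulo $H^d$ for all $H\in\calH$.
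\end{lemma}

\begin{proof}
Let $v=|V|$, and let $r$ be the number of loose subgroups. If $r=0$, take $C_d$. Otherwise $v>\kappa$, and we prepare two tools.

\smallskip
\textit{Colors.} Join two distinct words of $V^a$ if they are congruent modulo $H^a$ for some loose $H$. Greedy coloring of this graph uses at most $r(v/(\kappa+1))^a$ colors. Choose $a_*$ so that, for all $a\ge a_*$, the group $C_a$ exists and this number is at most $(v/\kappa)^{a-1}$. A loose receiver recovers a word from its observation and the color. Since $C_{a'}$ has $(v/\kappa)^{a'}$ cosets, the color can be recorded as a coset of $C_{a'}$ for any $a'\ge\max\{a-1,a_*\}$.

\smallskip
\textit{Marked cosets.} Choose cosets of $C_b$ greedily so that, for loose $H$, no coset of $H^b$ meets two of them. Each choice excludes at most $r\kappa^b(v/(\kappa+1))^b$ words, so we obtain at least $((\kappa+1)/\kappa)^b/r$ cosets. Fix $b\ge a_*$ for which this is at least $v^{a_*}$, and call the chosen cosets \emph{marked}. A loose receiver can tell which marked coset contains a transmitted word.

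\smallskip
\textit{Encoding.} Let $H(h)$, for $h\in\ZZ_t$, be the tight subgroups. A codeword has one segment for each $h$. A segment consists of blocks $x_0,\dots,x_w,y$ of lengths $a_0,\dots,a_w,b$, where
\[
a_0>a_w=a_*,\qquad a_{i-1}-a_i\in\{0,1\},\qquad(v/\kappa)^{a_0}\ge\kappa^b .
\]
By repeating the lengths $a_*$ and $a_*+1$ in one segment, we can make the total length equal to any large $d$.

In segment $h$, a block of length $a$ is specified uniquely by its coset of $C_a$ and its class modulo $H(h)^a$. The class is chosen freely and is called the \emph{message} of the block. There are $\kappa^d$ choices of messages in all. The cosets are then set from left to right:
\begin{itemize}
\item the coset of $x_0$ records the message of the block $y$ in segment $h-1$;
\item for $1\le i\le w$, the coset of $x_i$ records the color of $x_{i-1}$;
\item the coset of $y$ is a marked coset that records the whole word $x_w$.
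\end{itemize}

\textit{Decoding.} A tight receiver recovers any block whose coset it knows. The receiver $H(h)$ observes directly the message of $y$ in segment $h$. This gives it the coset of $x_0$ in segment $h+1$, and from there it decodes forward around the circle.

A loose receiver treats each segment separately. It reads $x_w$ from the marked coset of $y$, and then obtains $x_{w-1},\dots,x_0$ in turn from their colors. Finally, the cosets of the blocks $x_0$ give the messages of all the blocks $y$. Thus every receiver recovers all the messages.
\end{proof}

\begin{thebibliography}{99}

\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{FSK} C.~Feng, D.~Silva, and F.~R. Kschischang, ``An algebraic approach to physical-layer network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

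\bibitem{FNKS} C.~Feng, R.~W. N\'obrega, F.~R. Kschischang, and D.~Silva, ``Communication over finite-chain-ring matrix channels,'' arXiv:1304.2523.

\bibitem{Del} P.~Delsarte, ``Bilinear forms over a finite field, with applications to coding theory,'' \emph{J. Combin. Theory Ser. A}, vol.~25, 1978.

\bibitem{Gab} E.~M. Gabidulin, ``Theory of codes with maximum rank distance,'' \emph{Probl. Inf. Transm.}, vol.~21, 1985.

\bibitem{NFSU} R.~W. N\'obrega, C.~Feng, D.~Silva, and B.~F. Uch\^oa-Filho, ``On multiplicative matrix channels over finite chain rings,'' arXiv:1311.4861.

\bibitem{KM} H.~T. Kamche and C.~Mouaha, ``Rank-metric codes over finite principal ideal rings and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{MP} U.~Mart\'inez-Pe\~nas and S.~Puchinger, ``Maximum sum-rank distance codes over finite chain rings,'' arXiv:2109.09551.

\bibitem{GR} E.~Gorla and A.~Ravagnani, ``An algebraic framework for end-to-end physical-layer network coding,'' arXiv:1611.04226.

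\bibitem{TV} S.~Tavildar and P.~Viswanath, ``Approximately universal codes over slow-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{GV} A.~Ganesan and P.~O. Vontobel, ``On the existence of universally decodable matrices,'' arXiv:cs/0601066.

\bibitem{Fos} G.~J. Foschini, ``Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas,'' \emph{Bell Labs Tech. J.}, vol.~1, 1996.

\bibitem{MW} H.~H. Ma and J.~K. Wolf, ``On tail biting convolutional codes,'' \emph{IEEE Trans. Commun.}, vol.~34, 1986.

\bibitem{HL} T.~Honold and I.~Landjev, ``Linear codes over finite chain rings,'' \emph{Electron. J. Combin.}, vol.~7, 2000.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{SK} D.~Silva and F.~R. Kschischang, ``Universal secure network coding via rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

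\bibitem{McN} R.~McNaughton, ``Scheduling with deadlines and loss functions,'' \emph{Management Science}, vol.~6, 1959.

\bibitem{Kol} M.~N. Kolountzakis, ``Multi-lattice tiles,'' \emph{Int. Math. Res. Notices}, 1997.

\bibitem{ALS} S.~Aivazidis, M.~Loukaki, and B.~Sambale, ``Common transversals and complements in abelian groups,'' arXiv:2308.06559.

\bibitem{LS} M.~Loukaki and E.~Spyridakis, ``Three subgroup common transversal in abelian groups,'' arXiv:2606.14319.

\bibitem{WM} F.~M.~J. Willems and E.~C. van der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.

\end{thebibliography}

\end{document}
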